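# In Proportional Dimensions No Matrix Gives Much Rounder Sections of the ℓ₁-Ball Than Most Matrices Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real $n\times m$ matrices $\Phi$ obeying
$$(1-\epsilon)\|x\|_2\le\|\Phi x\|_1\le(1+\epsilon)\|x\|_2$$
for every $x$ with at most $k$ nonzeros, where $0<\epsilon\le\frac12$. Random matrices achieve this with $O(\epsilon^{-2}k\log(em/k))$ rows. We prove that in proportional dimensions no matrix does better by more than an absolute constant: *if $m\ge\gamma k$ with $\gamma\geq1$, and $k\ge k_0(\epsilon,\gamma)$, then $n\ge c\,\epsilon^{-2}k\log(e\gamma)$.* For a single section of the $\ell_1^n$-ball, that is, for $m=k$, we prove $n\ge c\,\epsilon^{-2}k$ as soon as $k\ge\epsilon^{-3}$. Hence Gordon's bound for embedding $\ell_2^k$ in $\ell_1^n$ is optimal in that range. These results determine how far the two almost-spherical-section lemmas in Donoho's analysis of $\ell_1$-minimization can be improved. The proofs use the negative type of $\ell_1$, Hermite expansions, and a change of density.

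## 1 Introduction

The $\ell_1$-ball in $\mathbb R^n$ is far from round, yet most of its sections of small proportional dimension are nearly round. A random section of dimension $k$ has relative error about $\sqrt{k/n}$.

This looks like a sampling error, and sampling errors can often be removed by design. A Gaussian matrix distorts the $\ell_2$-norm by the same amount, and orthonormalizing its columns removes that distortion completely. One might expect a well-designed section of the $\ell_1$-ball to be much rounder than a random one. We show that in proportional dimensions it is not.

### 1.1 Background: Euclidean Sections

Figiel, Lindenstrauss, and Milman [5] embedded $\ell_2^k$ in $\ell_1^n$ with distortion $1+\epsilon$ and $n=O(k\epsilon^{-2}\log(1/\epsilon))$. Gordon [7] removed the logarithm.

Donoho [4] needed many sections at once to prove that $\ell_1$-minimization finds sparse solutions of most underdetermined systems. His Lemma 4.5 treats one set of $\rho n$ columns of a random $n\times\tau n$ matrix, and his Lemma 4.4 treats all such sets simultaneously. For fixed $\tau$, his argument allows $\rho$ of order $\epsilon^3$. The Gaussian-width estimates of Schechtman [12] and of Plan and Vershynin [11] improve this to order $\epsilon^2/\log(\tau/\epsilon)$.

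The lower bounds known to us are of four kinds.

- For fixed $k$ and $\epsilon\to0$, Bourgain, Lindenstrauss, and Milman [1] proved $n\ge c(k)\epsilon^{-2(k-1)/(k+2)}$. This does not determine the ratio $n/k$ for large $k$.
- Li, Wang, and Woodruff [8] obtained the dependence $\epsilon^{-2}$, up to logarithms, for specially constructed subspaces of $L_1$, rather than for Euclidean space.
- For *random* sections the dependence on $\epsilon$ is understood [9]. This leaves designed sections open.
- For sparse vectors, $n\ge ck\log(m/k)$ is standard [3, 6]. For the $\ell_2$ restricted isometry property one also has $n\ge ck/\epsilon^2$ when $m\ge Cn$ [6, chap. 6]. That argument uses the rank deficiency of $\Phi$ and has no content for a single section.

### 1.2 This Paper's Contributions

We prove lower bounds valid for every matrix. In the ranges stated in the abstract, they match the random construction in $k$, $\epsilon$, and $m/k$ together, with no logarithmic loss. In particular, the best proportion in Donoho's simultaneous lemma has order exactly $\epsilon^2/\log(\tau/\epsilon)$, even if the matrix may be chosen freely.

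Several ingredients are borrowed. The Fourier formula for energy distance is classical [14]. Bounding a sum of even powers of inner products by its diagonal is in the spirit of Welch's bound [15]. Using a Hessian to choose a direction of motion is familiar from Subag [13]. Our linearization by the variance of a derivative is related to Chatterjee's second-order Poincaré inequality [2].

Section 2 states the results and the key lemma, which Section 3 proves. Sections 4 and 5 prove the individual and simultaneous bounds. Section 6 compares them with random matrices, and Section 7 gives two interpretations.

## 2 Overview

Throughout, $0<\epsilon\le\frac12$, and $c,C$ are positive absolute constants that may change from line to line. The rows of $\Phi$ are $a_1,\dots,a_n$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The letter $N$ denotes a standard normal variable.

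**DEFINITION 2.1** Let $1\le k\le m$. An $n\times m$ matrix $\Phi$ is a *$(k,\epsilon)$-isometry* if $\big|\|\Phi x\|_1-\|x\|_2\big|\le\epsilon\|x\|_2$ whenever $\|x\|_0\le k$.

This is the property in [4, Lemma 4.4], with the scale factor absorbed in $\Phi$.

**THEOREM 2.2 (Individual isometry)** *If $k\ge\epsilon^{-3}$, every $(k,\epsilon)$-isometry has $n\ge c\,\epsilon^{-2}k$ rows.*

**THEOREM 2.3 (Simultaneous isometry)** *For each $\epsilon$ and each $\gamma\ge1$ there is $k_0(\epsilon,\gamma)$ with the following property. If $k\ge k_0$, every $(k,\epsilon)$-isometry with $m\ge\gamma k$ columns has*
$$n\ge c\,\epsilon^{-2}k\log(e\gamma).$$

For $\tau\ge1$, let $\rho_{\rm sph}(\epsilon,\tau)$ be the supremum of those $\rho\in(0,1]$ for which $n\times\lfloor\tau n\rfloor$ matrices that are $(\lfloor\rho n\rfloor,\epsilon)$-isometries exist for infinitely many $n$.

**COROLLARY 2.4** *We have*
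$$\frac{c\,\epsilon^2}{\log(\tau/\epsilon)}\le\rho_{\rm sph}(\epsilon,\tau)\le\frac{C\epsilon^2}{\log(\tau/\epsilon)}.$$
*The lower estimate is attained, with probability tending to 1, by matrices with independent uniform unit columns, scaled by $\sqrt{\pi/2n}$.*

*Remark 2.5.* We do not claim that the range $k\ge\epsilon^{-3}$ is best possible. Our $k_0$ is very large, so Theorem 2.3 does not give the sharp bound when, for example, $m=k^2$.

*Remark 2.6.* These bounds concern the section lemmas of [4]. The recovery theorem of [4] uses those lemmas only for a fixed $\epsilon$.

### 2.1 Analytic Intuition

Let $u$ and $y$ be centered random vectors with Euclidean length about 1 that are nearly orthogonal. Then $x+u+y$ and $x+u-y$ have nearly equal lengths, so their images have the same $\ell_1$-norm up to $O(\epsilon)$.

Row $i$ nevertheless sees some correlation between $\langle a_i,u\rangle$ and $\langle a_i,y\rangle$. To first order, the difference of the two $\ell_1$-norms is a weighted sum of these correlations, with weights depending on $x$. We can choose $y$ so that this sum has size $\sqrt{k/n}$. If $y$ may also choose its support, the size becomes $\sqrt{k\log(em/k)/n}$.

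The difficulty is that $y$ is not a small perturbation, so higher-order terms could cancel this gain. We show that the isometry itself prevents this. The remainder in each row is bounded by a nonnegative quantity, and these quantities sum to $O(\epsilon)$.

### 2.2 Proof Outline

**DEFINITION 2.7** Let $g$ be a standard Gaussian vector. A pair of $\mathbb R^m$-valued maps $u(g),y(g)$ is *admissible* if:

- $u$ is linear, $y$ is odd and $C^1$, and both are $\sqrt\epsilon$-Lipschitz for the Euclidean norms;
- $E\|u\|_2^2=E\|y\|_2^2=1$ and $E\langle u,y\rangle=0$;
- either $m=k$, or $u$ is supported on a fixed set of at most $k/5$ coordinates and $P\{\|y\|_0>k/5\}\le\epsilon^2k/m$.

For such a pair, write $\langle a_i,u(g)\rangle=\sigma_i\langle v_i,g\rangle$, with $\sigma_i\ge0$ and $\|v_i\|_2=1$. Let $R_i(g)$ be the derivative of $\langle a_i,y(g)\rangle$ in the direction $v_i$. For a point $g_0$ in the domain of $u$, put
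$$\xi_i=h(\langle v_i,g_0\rangle)-Eh(N),\qquad h(z)=\frac2{\sqrt\pi}e^{-z^2/4}.$$
Note that $|\xi_i|\le2$.

**LEMMA 2.8 (First-order bound)** *Let $\Phi$ be a $(k,\epsilon)$-isometry, let $(u,y)$ be admissible, and let $I\subset\{i:\sigma_i>0\}$. For every $g_0$,*
$$\Big|\sum_{i\in I}\xi_i\,ER_i\Big|\le C\Big[\epsilon\,(1+\|u(g_0)\|_2)+\sum_{i\notin I}\sigma_i+\sum_{i\in I}\operatorname{sd}(R_i)\Big],$$
*where* sd *denotes standard deviation.*

In both applications we fix $u$, draw a standard Gaussian $g_0$, and then choose $y$ to make the left side large. We write $E_0$ for expectation over $g_0$.

We use two standard facts. The first is the Gaussian Poincaré inequality, $\operatorname{Var}f(g)\le E\|\nabla f(g)\|_2^2$.

The second concerns an even function $f$ with orthonormal Hermite coefficients $\hat f_l$. If $N,N'$ are jointly Gaussian and standard, with correlation $r$, then $\operatorname{Cov}(f(N),f(N'))=\sum_{l\ge1}\hat f_{2l}^2r^{2l}$. Hence
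$$\hat f_2^{\,2}\,r^2\le\operatorname{Cov}(f(N),f(N'))\le r^2\operatorname{Var}f(N).\tag{2.1}$$
In particular, with $\kappa=\operatorname{Var}h(N)\in(0,1)$, the covariances $\Gamma_{ii'}=E_0\,\xi_i\xi_{i'}$ obey
$$\Gamma_{ii}=\kappa,\qquad 0\le\Gamma_{ii'}\le\langle v_i,v_{i'}\rangle^2.\tag{2.2}$$

## 3 Controlling the Higher-Order Terms

Let $d\lambda=\frac2\pi\omega^{-2}d\omega$ on $(0,\infty)$, so that $|z|=\int(1-\cos\omega z)\,d\lambda$. For integrable real variables $X,Y$ with characteristic functions $\chi_X,\chi_Y$, it follows that
$$\mathcal E(X,Y):=2E|X-Y'|-E|X-X'|-E|Y-Y'|=\int|\chi_X-\chi_Y|^2\,d\lambda\ge0.$$
Here $(X',Y')$ is an independent copy of $(X,Y)$. This quantity is the energy distance.

### 3.1 An Individual Row

**LEMMA 3.1** *Let $U=\sigma N$ and $Y=rN+V$, where $\sigma>0$ and $V$ is symmetric, integrable, and independent of $N$. Put $\Delta=\mathcal E(U,Y)+\mathcal E(U+Y,U-Y)$. For every real $z$,*
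$$\Big|E|z+U+Y|-E|z+U-Y|-r\,h(z/\sigma)\Big|\le C\Delta.$$

PROOF: By homogeneity take $\sigma=1$. The function $q=\chi_Y$ is real, and $|q|\le e^{-r^2\omega^2/2}$. Moreover,
$$\chi_{U-Y}-\chi_{U+Y}=2q\,e^{-\omega^2/2}\sinh(r\omega^2).\tag{3.1}$$

We first show that
$$\Delta\ge c\min(r^2,|r|).\tag{3.2}$$
Suppose $|r|\ge2$. On the interval $[1/|r|,2/|r|]$ we have
$$e^{-\omega^2/2}-q\ge e^{-r^2\omega^2/8}-e^{-r^2\omega^2/2}\ge c.$$
The interval has $\lambda$-measure $|r|/\pi$, so $\mathcal E(U,Y)\ge c|r|$.

Suppose $|r|<2$, and put $c_1=\frac14\int_1^2e^{-\omega^2}d\lambda$. If $\mathcal E(U,Y)\ge c_1$, then (3.2) holds. Otherwise the triangle inequality gives $\int_1^2q^2d\lambda\ge c_1$, and (3.1) gives $\mathcal E(U+Y,U-Y)\ge cr^2$. This proves (3.2).

Now let $A=E|z+U+Y|-E|z+U-Y|$. Since $U\pm Y$ has the law of $(1\pm r)N+V$, we have $|A|\le2|r|$. So (3.2) proves the lemma when $|r|\ge\frac14$.

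For $|r|<\frac14$, use
$$A=\int2\cos(\omega z)\,q\,e^{-\omega^2/2}\sinh(r\omega^2)\,d\lambda.$$
Since $|\sinh(r\omega^2)-r\omega^2|\le r^2\omega^4e^{\omega^2/4}$, replacing the hyperbolic sine by $r\omega^2$ costs at most $Cr^2$. Replacing $q$ by $e^{-\omega^2/2}$ then costs at most $C|r|\sqrt\Delta$, by Cauchy–Schwarz. Both costs are at most $C\Delta$, by (3.2). What remains is
$$\frac{4r}\pi\int_0^\infty\cos(\omega z)e^{-\omega^2}d\omega=r\,h(z).\qquad\square$$

### 3.2 Proof of Lemma 2.8

Let $x$ lie in the range of $u$, and let $(u',y')$ be an independent copy of $(u,y)$. Let $w$ be a signed sum of some of $x,u,y,u',y'$, and suppose $M^2:=E\|w\|_2^2\ge1$. We claim that
$$\big|E\|\Phi w\|_1-M\big|\le C\epsilon M.\tag{3.3}$$

The Poincaré inequality gives $\operatorname{Var}\|w\|_2\le16\epsilon$, so $|E\|w\|_2-M|\le16\epsilon$. The vector $w$ has at most $k$ nonzeros outside an event of probability at most $2\epsilon^2k/m$. Splitting into blocks of $k$ coordinates shows that every vector $w$ obeys
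$$\|\Phi w\|_1\le3\sqrt{m/k}\,\|w\|_2.\tag{3.4}$$
By Cauchy–Schwarz, the exceptional event therefore contributes at most $C\epsilon M$. This proves (3.3).

Put $z_i=\langle a_i,x\rangle$, $U_i=\langle a_i,u\rangle$, and $Y_i=\langle a_i,y\rangle$. The vectors $u-y'$, $u-u'$, and $y-y'$ all have $M^2=2$. Hence
$$\sum_i\mathcal E(U_i,Y_i)=2E\|\Phi(u-y')\|_1-E\|\Phi(u-u')\|_1-E\|\Phi(y-y')\|_1\le C\epsilon.$$
The same calculation with $u+y$ and $u-y$, where $M^2=4$, gives
$$\sum_i\mathcal E(U_i+Y_i,U_i-Y_i)\le C\epsilon.$$
All terms are nonnegative, so both bounds hold for the sums over $I$.

Next let $A_i=E|z_i+U_i+Y_i|-E|z_i+U_i-Y_i|$. Both vectors $x+u\pm y$ have $M^2=\|x\|_2^2+2$, so
$$\Big|\sum_iA_i\Big|\le C\epsilon(1+\|x\|_2).$$

For $i\notin I$, the symmetry of $Y_i$ gives $|A_i|\le2E|U_i|\le2\sigma_i$.

For $i\in I$, put $N_i=\langle v_i,g\rangle$, $r_i=ER_i$, and $V_i=E[Y_i\mid g-N_iv_i]$. Then $V_i$ is independent of $N_i$, and it is symmetric because $y$ is odd. The Poincaré inequality in the single variable $N_i$ gives
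$$E(Y_i-r_iN_i-V_i)^2\le E(R_i-r_i)^2.$$
Replacing $Y_i$ by $r_iN_i+V_i$ therefore changes $A_i$ and the two energy distances by at most $C\operatorname{sd}(R_i)$. Apply Lemma 3.1 and sum over $I$:
$$\Big|\sum_{i\in I}r_i\,h(z_i/\sigma_i)\Big|\le C\Big[\epsilon(1+\|x\|_2)+\sum_{i\notin I}\sigma_i+\sum_{i\in I}\operatorname{sd}(R_i)\Big].$$

Use this once with $x=u(g_0)$. Use it again with $x=u(g_1)$, averaging over a standard Gaussian $g_1$. Subtracting gives the lemma. □

## 4 Proof of the Individual Bound

We prove Theorem 2.2. Delete columns so that $m=k$, and ignore zero rows. We may assume $n\le c_0\epsilon^{-2}k$ for a small absolute constant $c_0$. Since $k\ge\epsilon^{-3}$, this gives
$$n\le c_0\,\epsilon k^2.\tag{4.1}$$

Take $u=g/\sqrt k$ with $g\in\mathbb R^k$, so that $a_i=\sqrt k\,\sigma_iv_i$. Then
$$\sum_i\sigma_i=\sqrt{\pi/2}\,E\|\Phi u\|_1\le2.\tag{4.2}$$
Let $P$ project onto the eigenspaces of $\sum_i\sigma_iv_iv_i^{\mathsf T}$ with eigenvalues at most $4/k$. Its rank $d$ is at least $k/2$, by (4.2). Hence
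$$\sum_i\sigma_i\|Pv_i\|_2=\sqrt{\pi/2}\,E\|\Phi Pu\|_1\ge c.\tag{4.3}$$

Given $g_0\in\mathbb R^k$, define
$$H=\sum_i\xi_i\sigma_i(Pv_i)(Pv_i)^{\mathsf T},\qquad K=H-\frac{\operatorname{tr}H}{d}P.$$
Then $\|H\|\le8/k$ and $\|K\|\le16/k$.

**LEMMA 4.1** *$S:=E_0\|K\|_F^2\ge c/n$.*

PROOF: By (2.2), every term of
$$E_0\|H\|_F^2=\sum_{i,i'}\Gamma_{ii'}\sigma_i\sigma_{i'}\langle Pv_i,Pv_{i'}\rangle^2$$
is nonnegative. Keep the diagonal terms, and use Hölder's inequality with (4.2) and (4.3):
$$E_0\|H\|_F^2\ge\kappa\sum_i\sigma_i^2\|Pv_i\|_2^4\ge\frac{\kappa\,(\sum_i\sigma_i\|Pv_i\|_2)^4}{n\,(\sum_i\sigma_i)^2}\ge\frac cn.$$

The absolute value function has a nonzero second Hermite coefficient. So (2.2), (2.1), and the Poincaré inequality give
$$E_0(\operatorname{tr}H)^2\le\sum_{i,i'}\sigma_i\sigma_{i'}\langle v_i,v_{i'}\rangle^2\le C\operatorname{Var}\|\Phi u\|_1\le C/k.$$
Since $\|K\|_F^2=\|H\|_F^2-(\operatorname{tr}H)^2/d$, we get $S\ge c/n-C/k^2$. Now use (4.1). □

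Adjoin to $g$ an independent standard Gaussian $\tilde g\in\mathbb R^k$, and set
$$y=\frac{Kg+(nk)^{-1/2}\tilde g}{D},\qquad D^2=\|K\|_F^2+\frac1n.$$
Then $E\|y\|_2^2=1$, and $E\langle u,y\rangle=0$ because $\operatorname{tr}K=0$. By (4.1), the squared Lipschitz constant of $y$ is at most $256n/k^2+1/k\le\epsilon$. So $(u,y)$ is admissible for every $g_0$.

Here $R_i=\sqrt k\,\sigma_i\langle v_i,Kv_i\rangle/D$ does not depend on $(g,\tilde g)$. Since $K=PKP$ and $K$ has trace zero,
$$\sum_i\xi_iR_i=\frac{\sqrt k}{D}\langle H,K\rangle=\frac{\sqrt k}{D}\|K\|_F^2.$$
Lemma 2.8 now reads
$$\sqrt k\,\|K\|_F^2\le C\epsilon\,(1+\|g_0\|_2/\sqrt k)\,D.$$
Take expectations, and use Cauchy–Schwarz and Lemma 4.1:
$$\sqrt k\,S\le C\epsilon\,(S+1/n)^{1/2}\le C\epsilon\sqrt S.$$
Thus $ck/n\le kS\le C\epsilon^2$, which proves Theorem 2.2. □

## 5 Proof of the Simultaneous Bound

We now take $y$ to be a thresholded linear function of $g$. The threshold makes $y$ sparse and supplies the logarithm. The price is that $R_i$ fluctuates, particularly in rows containing large entries.

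In proving Theorem 2.3 we may assume that $\gamma$ is an integer, that $m=\gamma k$, and that $n\le\epsilon^{-2}k\log(e\gamma)$. Also $n\ge k$, since any $k$ columns are linearly independent.

In this section $\Lambda$ denotes a constant depending only on $(\epsilon,\gamma)$, which may change from line to line. Thus $k,m,n$ agree up to factors $\Lambda$. A parameter $\delta\in(0,\frac12)$ will be taken small in terms of $(\epsilon,\gamma)$, and then $k$ will be taken large. No $\Lambda$ depends on $\delta$.

### 5.1 Preparing the Matrix

**Change of density.** We use the little Grothendieck theorem [10, sec. 5] in its dual form: if $\|\Phi x\|_1\le M\|x\|_2$ for all $x$, there is a probability vector $(\mu_i)$ such that
$$\sum_i\langle a_i,x\rangle^2/\mu_i\le\tfrac\pi2M^2\|x\|_2^2\quad\text{for all }x.$$
Rows with $\mu_i=0$ vanish and are omitted. By (3.4) we may take $M=3\sqrt\gamma$.

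Replace row $i$ by $q_i=\lceil n\mu_i\rceil$ copies of $a_i/q_i$, and add zero rows until there are $2n$ rows. This does not change $\|\Phi x\|_1$. Rename the new matrix $\Phi$ and its number of rows $n$. The matrix $B=\sqrt n\,\Phi$, with rows $b_i$, then obeys
$$\|B\|\le\Lambda.\tag{5.1}$$
In particular, its rows and columns have Euclidean norm at most $\Lambda$.

**A gap among the entries.** Put $\eta_0=\delta$ and $\eta_{r+1}=\delta\eta_r^4$. Since $\|B\|_F^2\le\Lambda n$, there is $r\le\delta^{-2}$ such that the entries with magnitude in $(\eta_{r+1},\eta_r]$ have sum of squares at most $\Lambda\delta^2n$. Set $\eta=\eta_r$. This number is at most $\delta$ and is bounded below in terms of $\delta$ alone.

Write $B=B^{\rm lo}+B^{\rm mid}+B^{\rm hi}$, according as an entry has magnitude at most $\delta\eta^4$, in $(\delta\eta^4,\eta]$, or above $\eta$. Put $F=B^{\rm lo}+B^{\rm mid}$, with rows $f_i$.

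Each row and column of $B^{\rm hi}$ has $\ell_1$-norm at most $\Lambda/\eta$. Schur's test therefore bounds $\|B^{\rm hi}\|$ by $\Lambda/\eta$, and we have
$$\|B^{\rm mid}\|_F\le\Lambda\delta\sqrt n,\qquad\|F\|\le\Lambda/\eta.\tag{5.2}$$
Each column of $B$ has $\ell_1$-norm at least $\sqrt n/2$. So, for large $k$,
$$\sum_i\|f_i\|_2\ge m^{-1/2}\sum_{i,j}|f_{ij}|\ge\tfrac13\sqrt{mn}.\tag{5.3}$$

**A representative set of columns.** Let $p=1/(10\gamma)$, and put each column in a set $T$ independently with probability $p$. A subscript $T$ denotes restriction to these coordinates. Define
$$e_{ii'}=\langle f_{iT},f_{i'T}\rangle-p\langle f_i,f_{i'}\rangle.$$
The fourth moment of $e_{ii'}$ is at most
$$3\Big(\sum_jf_{ij}^2f_{i'j}^2\Big)^2\le\Lambda\delta^2\sum_jf_{ij}^2f_{i'j}^2.$$
Sum over $i,i'$, using the bound on the column norms. By Markov's and Chebyshev's inequalities, we can fix $T$ so that
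$$t:=|T|\in[k/20,k/5],\qquad\sum_{i,i'}e_{ii'}^4\le\Lambda\delta^2n.\tag{5.4}$$
Let $J$ be the complement of $T$.

### 5.2 The Test Matrix

Take $u=g/\sqrt t$ with $g\in\mathbb R^T$. Then $\sigma_i=\|b_{iT}\|_2/\sqrt{nt}$, and $\sum_i\sigma_i\le2$ as in (4.2). Let
$$I=\{i:\sigma_i\ge\epsilon/(20n)\},$$
so that $\sum_{i\notin I}\sigma_i\le\epsilon$.

For $i\in I$, put $\beta_i=1/\|b_{iT}\|_2$. Then $\beta_i\le\Lambda$ and $v_i=\beta_ib_{iT}$. By (5.1) and (2.2),
$$\Big\|\sum_{i\in I}v_iv_i^{\mathsf T}\Big\|\le\Lambda,\qquad\|\Gamma\|\le\max_{i\in I}\sum_{i'\in I}\Gamma_{ii'}\le\Lambda,\tag{5.5}$$
where $\Gamma$ is indexed by $I$. Given $g_0\in\mathbb R^T$, define the $J\times T$ matrices
$$H=\sum_{i\in I}\xi_i\beta_i\,b_{iJ}b_{iT}^{\mathsf T},\qquad K=\sum_{i\in I}\xi_i\beta_i\,f_{iJ}f_{iT}^{\mathsf T}.$$
By (5.2) and (5.5),
$$\|K\|\le\Lambda/\eta^2\ \text{ for every }g_0,\qquad E_0\|K\|_F^2\le\Lambda n.\tag{5.6}$$

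**LEMMA 5.1** *For small $\delta$ and large $k$, there is a number $S\ge cm$ such that $E_0\|K\|_F^2$ and $E_0\langle H,K\rangle$ both lie within $\Lambda\sqrt\delta\,n$ of $S$.*

PROOF: With sums over $i,i'\in I$, put
$$S=p(1-p)\sum\Gamma_{ii'}\beta_i\beta_{i'}\langle f_i,f_{i'}\rangle^2.$$
We have
$$E_0\|K\|_F^2=\sum\Gamma_{ii'}\beta_i\beta_{i'}\big((1-p)\langle f_i,f_{i'}\rangle-e_{ii'}\big)\big(p\langle f_i,f_{i'}\rangle+e_{ii'}\big).$$
By (5.4), (5.5), and $\Gamma_{ii'}\le1$, this differs from $S$ by at most
$$\Lambda\sum\Gamma_{ii'}|e_{ii'}|\le\Lambda\Big(\sum\Gamma_{ii'}\Big)^{3/4}\Big(\sum e_{ii'}^4\Big)^{1/4}\le\Lambda\sqrt\delta\,n.$$

Next,
$$E_0\langle H,K\rangle=\sum\Gamma_{ii'}\beta_i\beta_{i'}\langle b_{iJ},f_{i'J}\rangle\langle b_{iT},f_{i'T}\rangle.$$
Replacing $b_i$ by $f_i$ changes each inner product by at most
$$\sum_j|b^{\rm hi}_{ij}||f_{i'j}|\le\Lambda\delta\eta^3+\Lambda\|b_{i'}^{\rm mid}\|_2.$$
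By (5.2) and (5.5), it follows that $E_0\langle H,K\rangle$ is within $\Lambda\delta n$ of $E_0\|K\|_F^2$.

It remains to bound $S$ from below. For $i\notin I$,
$$p\|f_i\|_2^2\le nt\sigma_i^2+|e_{ii}|\le\frac{\epsilon^2t}{400n}+|e_{ii}|.$$
Since $t/p\le2m$, Hölder's inequality and (5.4) give
$$\sum_{i\notin I}\|f_i\|_2\le\frac\epsilon{20}\sqrt{2mn}+\Lambda\delta^{1/4}n.$$
For small $\delta$, (5.3) therefore gives $\sum_{i\in I}\|f_i\|_2\ge\frac14\sqrt{mn}$. Also $\sum_{i\in I}\beta_i^{-1}\le2\sqrt{nt}$.

Every term of $S$ is nonnegative. Keeping the diagonal and applying Hölder's inequality,
$$S\ge\frac{\kappa p}2\sum_{i\in I}\beta_i^2\|f_i\|_2^4\ge\frac{\kappa p}2\cdot\frac{(\sum_I\|f_i\|_2)^4}{n\,(\sum_I\beta_i^{-1})^2}\ge c\,\frac{pm^2}{t}\ge cm.\qquad\square$$

### 5.3 The Sparse Test Vector

Define $s$ by $P\{|N|>s\}=p$, so that $s^2\ge c\log(1/p)$. Smoothing and renormalizing $p^{-1/2}\operatorname{sgn}(z)1_{\{|z|>s\}}$ gives an odd $C^2$ function $\theta$, depending only on $\gamma$, with these properties:

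- $\theta$ vanishes on $[-s,s]$;
- $|\theta'|,|\theta''|\le\Lambda$ and $E\theta(N)^2=1$;
- $\alpha:=E\theta'(N)=E[N\theta(N)]\ge s\sqrt p/2$.

In particular,
$$\alpha^2m\ge c\,k\log(e\gamma).\tag{5.7}$$

Let $K_j$ be row $j$ of $K$. Adjoin to $g$ an independent standard Gaussian $\tilde g\in\mathbb R^J$. Put $y=0$ on $T$, and for $j\in J$ put
$$d_j^2=\|K_j\|_2^2+1,\qquad\zeta_j=\frac{\langle K_j,g\rangle+\tilde g_j}{d_j},\qquad y_j=\frac{d_j\,\theta(\zeta_j)}{D},$$
where $D^2=\|K\|_F^2+|J|$.

We check admissibility. Each $\zeta_j$ is standard normal, so $E\|y\|_2^2=1$. The supports of $u$ and $y$ are disjoint. By (5.6), the Lipschitz constant of $y$ is at most $\Lambda/(\eta^2\sqrt n)$.

The count $\#\{j:|\zeta_j|>s\}$ has mean at most $k/10$. By (2.1), its variance is at most
$$\sum_{j,j'}(E\zeta_j\zeta_{j'})^2\le m(\|K\|^2+1)\le\Lambda n/\eta^4.$$
Chebyshev's inequality now shows that, for large $k$, the pair $(u,y)$ is admissible for every $g_0$.

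For $i\in I$ we have $R_i=Z_i/(D\sqrt n)$, where
$$Z_i=\sum_{j\in J}b_{ij}\,\theta'(\zeta_j)\,(Kv_i)_j.$$
Hence $\sum_{i\in I}\xi_iEZ_i=\alpha\langle H,K\rangle$, and Lemma 2.8 gives
$$\alpha\langle H,K\rangle\le C\epsilon\sqrt n\,(1+\|g_0\|_2/\sqrt t)\,D+C\sum_{i\in I}\operatorname{sd}(Z_i).\tag{5.8}$$
The standard deviations are taken with $g_0$ fixed. The next subsection proves the following bound.

**LEMMA 5.2** *$E_0\sum_{i\in I}\operatorname{sd}(Z_i)\le\Lambda\delta n$.*

Take expectations in (5.8), and apply Cauchy–Schwarz and Lemmas 5.1 and 5.2:
$$\alpha\,(S-\Lambda\sqrt\delta\,n)\le C\epsilon\sqrt n\,\big(S+m+\Lambda\sqrt\delta\,n\big)^{1/2}+\Lambda\delta n.$$
Recall that $S\ge cm$ and $n\le\Lambda m$. For $\delta$ small in terms of $(\epsilon,\gamma)$, we obtain $\alpha S\le C\epsilon\sqrt{nS}$, with $C$ absolute. By (5.7),
$$n\ge c\,\epsilon^{-2}\alpha^2S\ge c\,\epsilon^{-2}k\log(e\gamma).$$
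This proves Theorem 2.3. □

### 5.4 Proof of Lemma 5.2

Split $Z_i=Z_i^{\rm lo}+Z_i^{\rm mid}+Z_i^{\rm hi}$ according to the class of the coefficient $b_{ij}$.

*Small entries.* By (5.6) and $d_j\ge1$, the gradient of $Z_i^{\rm lo}$ in $(g,\tilde g)$ has norm at most
$$(\|K\|+1)\cdot\Lambda\delta\eta^4\cdot\|Kv_i\|_2\le\Lambda\delta.$$
The Poincaré inequality gives $\operatorname{sd}(Z_i^{\rm lo})\le\Lambda\delta$.

*Middle entries.* We have $|Z_i^{\rm mid}|\le\Lambda\|b_i^{\rm mid}\|_2\|Kv_i\|_2$. By Cauchy–Schwarz and (5.5), these bounds sum to at most $\Lambda\|B^{\rm mid}\|_F\|K\|_F$. By (5.2) and (5.6), the expectation of this is at most $\Lambda\delta n$.

*Large entries.* Write $K=K^{\rm lo}+K^{\rm mid}$ by splitting the left factor $f_{iJ}=b^{\rm lo}_{iJ}+b^{\rm mid}_{iJ}$ in the definition of $K$. Then
$$|Z_i^{\rm hi}|\le\Lambda\|K^{\rm mid}v_i\|_2+\Lambda\sum_{j\in J}|b_{ij}^{\rm hi}|\,|(K^{\rm lo}v_i)_j|.$$

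By (5.5), the first terms sum to at most $\Lambda\sqrt n\,\|K^{\rm mid}\|_F$. Moreover,
$$E_0\|K^{\rm mid}\|_F^2\le\Lambda\sum_{i,i'\in I}\Gamma_{ii'}\|b_i^{\rm mid}\|_2\|b_{i'}^{\rm mid}\|_2\le\Lambda\delta^2n.$$
So they contribute at most $\Lambda\delta n$ in expectation.

For the second terms, note that
$$(K^{\rm lo}v_i)_j=\sum_{i'\in I}\xi_{i'}\beta_{i'}\,b^{\rm lo}_{i'j}\,\langle f_{i'T},v_i\rangle.$$
Its second moment is at most $\Lambda\|\Gamma\|(\delta\eta^4)^2\|F\|^2\le\Lambda\delta^2\eta^6$. Since $\sum_{i,j}|b^{\rm hi}_{ij}|\le\Lambda n/\eta$, these terms also contribute at most $\Lambda\delta n$. □

## 6 Most Matrices Attain the Bound

We prove Corollary 2.4.

Suppose the proportion $\rho$ is achieved for infinitely many $n$. Theorem 2.3, with $\gamma=\max(1,\tau/(2\rho))$, gives
$$\rho\log(e\tau/\rho)\le C\epsilon^2.$$
In particular $\rho\le C\epsilon^2$, and hence $\log(e\tau/\rho)\ge c\log(\tau/\epsilon)$. This proves the upper estimate.

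The lower estimate is known, and we recall its derivation from [11, Lemma 2.1]. Let $G$ be an $n\times m$ standard Gaussian matrix, let $\mathcal S$ be a set of unit vectors, and put $w=E\sup_{x\in\mathcal S}|\langle g,x\rangle|$. That lemma states that, for $s>0$, with probability at least $1-2e^{-ns^2/2}$,
$$\sup_{x\in\mathcal S}\Big|n^{-1}\|Gx\|_1-\sqrt{2/\pi}\Big|\le4w/\sqrt n+s.$$

For the unit vectors with at most $k$ nonzeros, $w^2\le Ck\log(em/k)$. Take $s=\epsilon/10$ and $k=\lfloor c\epsilon^2n/\log(\tau/\epsilon)\rfloor$ with $c$ small. Then $\sqrt{\pi/2}\,G/n$ is a $(k,\epsilon/2)$-isometry with probability tending to 1. All columns of $G$ have norm $(1+o(1))\sqrt n$ with probability tending to 1, so normalizing them adds only $o(1)$ to the error. □

## 7 Zonotope and Histogram Interpretations

The function $\|\Phi x\|_1$ is the support function of the zonotope $\sum_i[-a_i,a_i]$. Combining Theorem 2.2 with [7] gives the following.

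**COROLLARY 7.1** *For $k\ge\epsilon^{-3}$, the least number of centered segments whose sum lies between $1-\epsilon$ and $1+\epsilon$ times the Euclidean ball of $\mathbb R^k$ has order $k/\epsilon^2$.*

Section 2.2 of [4] appeals to the principle that all vectors in a random subspace have nearly Gaussian histograms. Our bound limits the accuracy of this principle for any subspace.

**COROLLARY 7.2** *There are absolute constants $c_2,c_3>0$ with the following property. If $k\le n\le c_3k^{5/3}$, then for every $n\times k$ matrix $A$ there is a unit vector $x$ such that the empirical distribution of the entries of $Ax$ has 1-Wasserstein distance at least $c_2\sqrt{k/n}$ from $N(0,1)$.*

PROOF: Suppose not, and test against the 1-Lipschitz function $|z|$. Then $\sqrt{\pi/2}\,A/n$ is a $(k,\epsilon)$-isometry with $\epsilon=2c_2\sqrt{k/n}$. With $c_3=4c_2^2$ we have $k\ge\epsilon^{-3}$. Theorem 2.2 gives $n\ge cn/(4c_2^2)$, which is false for small $c_2$. □
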